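# Eliminating Branches from Continuous Real Computations, and Polynomial-Size Multiplier Expressions for Weighted Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrange multiplier expressions remove the multipliers from a bilevel problem by writing them as explicit formulas. We determine when short continuous formulas exist. Suppose that a circuit of $L$ real arithmetic operations and sign tests, with no constant other than 1, decides a closed set and computes a continuous map on it. We prove that this map is computed exactly by a circuit of size polynomial in $L$ that has no tests and uses five continuous operations: addition, subtraction, multiplication, square root and parallel sum. Earlier theorems of this kind concern piecewise linear maps. We also solve convex quadratic programs with a diagonal Hessian in a number of operations that is polynomial in the bit length of the rational constraint matrix, whatever the other real data are. Consequently, for each rational training set with both labels, one polynomial-size expression in $e^{\pm c_i}$ gives the exact classifier and multipliers of the squared-hinge support vector machine for all sample weights $e^{c_i}$. Sizes count exact real operations, and no claim is made about finite precision.

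## 1 Introduction

In a bilevel problem, one decision maker fixes a parameter and a second one responds by solving an optimization problem that depends on it. Hyperparameter learning for support vector machines (SVMs) is a standard instance: the parameter weights the training loss, and the response is the trained classifier [1, 2]. We study problems of the form

$$\min_{(x,y)\in X}\ F(x,y)\quad s.t.\quad y\in S(x), \tag{1.1}$$

where $S(x)$ is the set of minimizers of

$$(P_x):\quad \min_{y\in\mathbb R^p}\ f(x,y)\quad s.t.\quad Ay\ge b(x).$$

Here $A\in\mathbb Q^{m\times p}$, and $f,b$ are continuously differentiable. Let $\mathcal K$ be the set of $(x,y)\in X$ that satisfy the Karush-Kuhn-Tucker (KKT) conditions

$$\exists\lambda\in\mathbb R^m:\quad \nabla_yf(x,y)=A^\top\lambda,\quad 0\le Ay-b(x)\perp\lambda\ge0. \tag{1.2}$$

A *Lagrange multiplier expression* (LME) is a formula $\tau(x,y)$ that gives a valid $\lambda$ at each point of $\mathcal K$ [3, 4]. Huang, Nie, Wang and Zhong [1] use LMEs to reformulate (1.1) without extra variables, and they apply this to an SVM with one weight $e^{c_i}$ per sample. The gain depends on the formula being cheap. Their general formula needs linearly independent active constraints, which can fail [5], and the complementarity constraints remain in their model. This raises two questions. When does a short continuous formula exist? Can the multipliers and the classifier be written in terms of the hyperparameters alone?

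Parametric programming gives formulas by listing critical regions [6, 7], but the list can be exponentially long even for one SVM parameter [8]. A solver is a much shorter description. However, it branches on comparisons, and its intermediate results jump even when its output is continuous.

Removing such branches has been studied for piecewise linear maps. Hertrich and Sering [9] gave polynomial-size ReLU networks for spanning trees and maximum flows, and the general question was raised in [9, 10]. The recent paper [11], together with the related work that it discusses, settles it for efficiently computable, positively homogeneous, continuous piecewise linear functions with integer slopes of polynomial length. These results do not cover the model of [1]. Its hyperparameters enter the Hessian, so its solution is not piecewise linear in the weights.

This paper makes three contributions.

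- We prove that sign tests can be removed, at polynomial cost, from every real arithmetic computation that decides a closed set and evaluates a continuous map on it (Theorem 2.3). No linearity, convexity or Lipschitz bound is assumed. We use more operations than a ReLU network does, as is necessary for this class of maps.
- We solve convex quadratic programs with a diagonal Hessian in a number of operations that depends only, and polynomially, on the bit length of the constraint matrix (Theorem 3.1).
- We obtain polynomial-size expressions for the solutions of these programs, for $\mathcal K$ without any constraint qualification, for the multipliers when $b$ is a rational constant, and for the SVM of [1] (Section 4).

These are results on exact representation. Our expressions pass through numbers with exponentially many digits, and they do not make the upper-level problem convex.

**Notation.** We write $[n]=\{1,\dots,n\}$, $u_I$ for a subvector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The bit length of a rational matrix $A$ is $\langle A\rangle$. The function sgn takes the values $-1,0,1$. We put $[t]_0^1=\min(1,\max(0,t))$. The maximum of an empty set of nonnegative numbers is $0$. Constants in $O(\cdot)$ are absolute.

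## 2 Expressions without Branching

The *parallel sum* of two real numbers is

$$a\oplus b=\frac{|ab|}{|a|+|b|},\qquad 0\oplus0=0.$$

It is Lipschitz continuous on $\mathbb R^2$.

**Definition 2.1.** *A straight-line program starts from inputs $z_1,\dots,z_d$ and the constant 1. Each step applies one operation to earlier values, and some values are declared outputs. Its size is $d$ plus the number of steps. It is called*

- *a test program if its operations are $+,-,\times,\div,\sqrt{|\cdot|}$ and sgn, where $a\div0=0$;*
- *an expression if its operations are $+,-,\times,\sqrt{|\cdot|}$ and $\oplus$.*

Test programs capture the usual real-number algorithms. A machine with rational constants that makes at most $T$ arithmetic steps and comparisons unrolls into a test program of size polynomial in $T$ and $d$ [12]. In an expression, by contrast, every intermediate value is a continuous function on all of $\mathbb R^d$.

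Expressions can form $\frac12=1\oplus1$ and $|a|=\sqrt{|a^2|}$, and hence max and min. For $0\le u,u'\le v$, with $0/0=0$, they can also form

$$\frac{u^2}{v}=u-\big(u\oplus(v-u)\big),\qquad \frac{uu'}{v}=\frac{((u+u')/2)^2}{v}-\frac{(|u-u'|/2)^2}{v}. \tag{2.1}$$

**Example 2.2.** Train an SVM on the points $1$ and $-1$, labeled by their signs, with weights $q_1,q_2>0$:

$$\min\ \tfrac12(w^2+q_1\xi_1^2+q_2\xi_2^2)\quad s.t.\quad w+w_0\ge1-\xi_1,\quad w-w_0\ge1-\xi_2.$$

With $\mu=q_1\oplus q_2$, the KKT conditions give $\lambda_1=\lambda_2=2\mu/(1+4\mu)$ and $w=2\lambda_1$. Thus the smallest instance is already not piecewise linear. With more samples, the rational formula changes with the set of support vectors.

Our main result is the following. Its proof is in Appendix A.

**Theorem 2.3.** *Let $D\subseteq\mathbb R^d$ be closed and let $G:D\to\mathbb R^k$ be continuous. Suppose a test program of size $L$ computes the indicator function of $D$ on $\mathbb R^d$, and computes $G$ on $D$. Then some expression of size $L^{O(1)}$ equals $G$ at every point of $D$. It can be constructed from the test program in polynomial time.*

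Conversely, an expression is continuous and is simulated by a test program of proportional size. So, on closed sets with polynomial-size tests, a family of maps has polynomial-size expressions if and only if the maps are continuous and have polynomial-size test programs.

The proof runs the program with a tolerance, reading very small test values as zero. This gives an approximation and an error bound that vanishes when the discarded values do. The next round uses a tolerance far below that bound. A nonzero error after $d+1$ rounds would give $d+1$ semialgebraic functions of $d$ variables whose values lie on widely separated scales. A dimension count rules this out.

Simulating infinitesimals by repeated squaring, and counting dimensions to show that few trials fail, are ideas from the theory of test sequences and witness points [12–14]. The quotient in (2.1) is familiar from the convexity property of real closed rings. Qualitative questions about generating continuous semialgebraic functions are studied in that setting [15]. What we add is exact computation at polynomial cost, for which we know no earlier result outside the piecewise linear case.

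**Remark 2.4.** Neither nonpolynomial operation can be dropped, even if max and rational constants are added. Without square roots, every value is locally Lipschitz, but the continuous function $z_1z_2^3/(z_1^2+z_2^4)$ is not. Without $\oplus$, every value is integral over the polynomial ring, but $1/(1+z^2)$ is not.

## 3 An Algorithm for Weighted Quadratic Programs

To apply Theorem 2.3, we need an algorithm whose number of steps does not depend on the weights. Fix $C\in\mathbb Z^{r\times\ell}$ and $I\subseteq[\ell]$. For real vectors $q\ge0$, $a$ and $b$, consider

$$(Q_I):\quad\min\ \phi(u)=\tfrac12\sum_{i=1}^\ell q_iu_i^2+a^\top u\quad s.t.\quad Cu=b,\quad u_I\ge0.$$

For $q=0$, Tardos [16] gave an algorithm whose operation count depends only on $C$. Granot and Skorin-Kapov [17] treated strictly convex quadratic programs, with a count that also depends on the Hessian. The bound of Hochbaum and Shanthikumar [18] depends on the required accuracy and grows polynomially with the largest subdeterminant. Végh [19] obtained a strongly polynomial algorithm for network flows, and suggested an analogue of Tardos's theorem as a further direction.

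We follow Végh's plan of revealing positive variables one at a time, with proximity arguments in the style of [18]. To reveal a variable, we compute the scale of the remaining error and round the linear and quadratic coefficients jointly at that scale. Such rounding of separable objectives is known in integer programming [20].

We use three tools.

- **(T1)** Given $\omega\in\mathbb R^n$ and a positive integer $N$, one can find $\bar\omega\in\mathbb Z^n$ with $\operatorname{sgn}e^\top\bar\omega=\operatorname{sgn}e^\top\omega$ for all $e\in\mathbb Z^n$ with $\|e\|_1\le N$. The operation count and the bit length of $\bar\omega$ are polynomial in $n$ and $\log N$. This is due to Frank and Tardos [21]; Appendix B recalls why real input is allowed.
- **(T2)** A linear program with real costs and right-hand side can be solved in a number of operations polynomial in the bit length of its integer matrix [16, 21]. Indeed, by Cramer's rule, applying (T1) to both vectors preserves feasibility, boundedness and the optimal bases.
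- **(T3)** Rational convex quadratic programs can be solved exactly in polynomial time [22].

Let $\kappa\ge1$ be an integer of $\langle C\rangle^{O(1)}$ bits that bounds the absolute values of all subdeterminants of $C$. Put

$$R=2\ell\kappa^2,\qquad\eta=1/(9\ell^3\kappa^2),\qquad N=2\ell\kappa R/\eta.$$

**Algorithm 1** An exact method for $(Q_I)$

*Require:* data for which $(Q_I)$ has a minimizer. Set $I_0:=I$.

1. Find a feasible point of $(Q_I)$ that minimizes $\sum_{i\in I}u_i$. Fix its coordinates in $I$, and minimize $\phi$ over the others subject to $Cu=b$. Call the result $\hat u$, and put $\gamma=\nabla\phi(\hat u)$.
2. For each $k$ with $q_k>0$, compute
$$v_k=\max\{-\gamma^\top g:\ Cg=0,\ \|g\|_\infty\le1,\ g_I\ge0,\ g_i=0\text{ whenever }q_i>q_k\}.$$
Put $\Delta=\|\hat u_I\|_1+\max_k v_k/q_k$. If $\Delta=0$, go to Step 5.
3. Put $l_i=-\hat u_i/\Delta$ for $i\in I$, and $l_i=-R$ otherwise. Round $l$ up to $\bar l\in\eta\mathbb Z^\ell$. Apply (T1) to $(\gamma,\Delta q)$ to get $(\bar\gamma,\bar q)$. Find a solution $\bar h$ of
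$$\min\ \bar\psi(h)=\bar\gamma^\top h+\tfrac12\sum_i\bar q_ih_i^2\quad s.t.\quad Ch=0,\quad\bar l\le h\le R\mathbf 1.$$
4. Delete from $I$ an index that maximizes $\hat u_i+\Delta\bar h_i$ over $i\in I$. Return to Step 1.
5. Output a minimizer of $a^\top u$ over the feasible points of $(Q_{I_0})$ that have $u_i=\hat u_i$ whenever $q_i>0$.

**Theorem 3.1.** *For all real $q\ge0$, $a$ and $b$, one can decide whether $(Q_I)$ has a minimizer, and find one if it does, with $\langle C\rangle^{O(1)}$ arithmetic operations and comparisons. For rational data, all intermediate numbers have polynomial bit length.*

The proof is in Appendix B. In particular, the algorithm is strongly polynomial for totally unimodular $C$.

## 4 Application: Multiplier Expressions and Hyperparameter Optimization

Fix $J\subseteq[p]$. For $q\in\mathbb R^J$ with $q>0$, consider

$$\min_y\ \tfrac12\sum_{j\in J}q_jy_j^2+a^\top y\quad s.t.\quad Ay\ge b. \tag{4.1}$$

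All minimizers have the same subvector $y_J$. We write $q^{-1}$ for the vector of reciprocals.

**Theorem 4.1.** *From rational $A$ and $J$, one can construct in time $\langle A\rangle^{O(1)}$ an expression $Y_J(q,q^{-1},b,a)$ that equals the optimal $y_J$ for all real $q>0$, $b$ and $a$ for which (4.1) has a minimizer.*

*Proof.* A minimizer exists exactly when $Ay\ge b$ is feasible and $a^\top e\ge0$ for all $e$ with $Ae\ge0$ and $e_J=0$. These are closed conditions on $b$ and $a$. Together with $q\ge0$ and $q_j\bar q_j=1$, they define a closed set $D$ of inputs $(q,\bar q,b,a)$. After clearing denominators and adding slack variables, Theorem 3.1 gives a polynomial-size test program for $D$ and the optimal $y_J$. By Theorem 2.3, it remains to prove continuity on $D$.

Let $\varphi(y_J,b,a)$ be the minimum of $a^\top y$ over feasible $y$ with the given $y_J$. For admissible $a$, it is finite when $(y_J,b)$ lies in a fixed polyhedral cone $Z$. Hoffman's error bound [23], applied to the primal and dual feasible sets, shows that $\varphi$ is jointly continuous there. By homogeneity, $|\varphi|$ is at most a constant times $\|a\|\,\|(y_J,b)\|$.

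The optimal $y_J$ is the unique minimizer of $\frac12\sum_j q_jy_j^2+\varphi$ subject to $(y_J,b)\in Z$. Take a convergent sequence in $D$. Hoffman's bound gives feasible points that converge to the minimizer of the limit problem. Comparison with these points shows that the minimizers are bounded, and that each of their cluster points solves the limit problem. ∎

Write $Y=Y_{[p]}$. The next result needs no constraint qualification.

**Corollary 4.2.** *(i) Suppose $f=\frac12\sum_jq_j(x)y_j^2+a(x)^\top y$ with $q(x)>0$. Put $y(x)=Y(q(x),q(x)^{-1},b(x),a(x))$. Then (1.1) has the same local and global minimizers in $x$ as*

$$\min_x\ F(x,y(x))\quad s.t.\quad Ay(x)\ge b(x),\quad(x,y(x))\in X.$$

*(ii) For every $f$,*

$$\mathcal K=\{(x,y)\in X:\ Ay\ge b(x),\ \ y=Y(\mathbf 1,\mathbf 1,b(x),\nabla_yf(x,y)-y)\}.$$

*(iii) If $b$ is a rational constant and $Ay\ge b$ is feasible, there is an expression $\Lambda$ of size $\langle A,b\rangle^{O(1)}$ such that $\Lambda(\nabla_yf)$ is an LME for every $f$.*

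*Proof.* (i) The inequality $Ay(x)\ge b(x)$ holds exactly when $(P_x)$ is feasible. In that case $S(x)=\{y(x)\}$, and $y(\cdot)$ is continuous.

(ii) The equation says that $y$ is the projection of $y-\nabla_yf$ onto the feasible polyhedron. This is equivalent to (1.2).

(iii) On the closed cone $A^\top\mathbb R^m_+$, the value $\varphi(v)=\max\{b^\top\lambda:A^\top\lambda=v,\ \lambda\ge0\}$ is finite and continuous. Let $\Lambda(v)$ be the maximizer of least norm. It solves an instance of (4.1) whose right-hand side is linear in $(v,\varphi(v))$. Thus it is continuous, and (T2) and Theorem 3.1 give a test program for it and for its domain. Apply Theorem 2.3. At a KKT point, linear programming duality shows that the multipliers are exactly the maximizers for $v=\nabla_yf$. ∎

Part (iii) can fail when $b$ moves. For $\min\{y:y\ge x,\ y\ge-x\}$, the multiplier jumps from $(0,1)$ to $(1,0)$ at $x=0$. Part (ii) still applies.

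**Support vector machines.** Let $z^1,\dots,z^n$ be rational samples with labels $s_i\in\{\pm1\}$, and assume that both labels occur. The lower-level problem of [1] is

$$\min_{w,w_0,\xi}\ \tfrac12\|w\|^2+\tfrac12\sum_{i=1}^ne^{c_i}\xi_i^2\quad s.t.\quad s_i(w^\top z^i+w_0)\ge1-\xi_i\quad(i\in[n]). \tag{4.2}$$

**Corollary 4.3.** *From the training set, one can construct in polynomial time an expression $\Theta$ such that, for every $c\in\mathbb R^n$,*

$$\Theta(e^{c_1},\dots,e^{c_n},e^{-c_1},\dots,e^{-c_n})=(w,w_0,\xi,\lambda)$$

*is the unique solution of (4.2) together with its multiplier.*

*Proof.* The problem is feasible and bounded below. By the proof of Theorem 4.1, $(w,\xi)$ is continuous and has a polynomial-size test program on the closed set of inputs $(e^c,e^{-c})$. Stationarity gives $\lambda_i=e^{c_i}\xi_i$ and $w=\sum_i\lambda_is_iz^i$. If $\lambda=0$, then $w=0$ and $\xi=0$, so $s_iw_0\ge1$ for both labels, which is impossible. Complementarity now gives

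$$w_0=\frac{\sum_i\lambda_i\big(s_i(1-\xi_i)-w^\top z^i\big)}{\sum_i\lambda_i}.$$

So all outputs are unique and continuous, and Theorem 2.3 applies. ∎

Substituting $\Theta$ into the validation loss turns the learning problem of [1] into an unconstrained problem in $c$. It has no multiplier variables, classifier variables or complementarity constraints. Theorem 4.1 also gives $w$ when each feature has its own positive penalty, for either the squared or the ordinary hinge loss.

## 5 Conclusion

On a closed, efficiently decidable domain, a continuous map has a polynomial-size expression as soon as it has a polynomial-size test program. We supplied such a program for lower-level problems with a fixed rational constraint matrix and a variable diagonal Hessian, which include the weighted SVM. We have not treated variable constraint matrices or arbitrary variable Hessians. For continuous maps on closed domains, Theorem 2.3 reduces those cases to finding algorithms. It remains open whether the SVM expression can be made to work with polynomial precision.

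## Appendix A: Proof of Theorem 2.3

We treat each output separately, so let $k=1$.

**Normal form.** Store each value of the test program as a fraction $U/V$ with $V>0$. Sums and products follow the usual rules, $\operatorname{sgn}(U/V)=\operatorname{sgn}U$, and

$$\sqrt{|U/V|}=\frac{\sqrt{|UV|}}{V},\qquad\frac{U_1}{V_1}\div\frac{U_2}{V_2}=\frac{U_1V_2U_2}{V_1\,(U_2^2+1-\operatorname{sgn}(U_2)^2)}.$$

This gives a division-free test program of size $O(L)$ that computes $P$ and $Q>0$ with $G=P/Q$ on $D$. Append the test $\operatorname{sgn}Q$, and let $T$ be the total number of tests.

For $\sigma\in\{-1,0,1\}^T$, replace the result of the $j$-th test by the constant $\sigma_j$, for every $j$. Let $t_{j,\sigma}(z)$ be the argument of the $j$-th test in this modified program. Let $P_\sigma$ and $Q_\sigma=t_{T,\sigma}$ be its outputs. These functions are continuous on $\mathbb R^d$, and $t_{j,\sigma}$ depends only on $\sigma_1,\dots,\sigma_{j-1}$.

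If $\operatorname{sgn}t_{j,\sigma}(z)=\sigma_j$ for all $j$, then $\sigma$ is the true sequence of test results at $z$. We call any number $|t_{j,\sigma}(z)|$ a *test value at $z$*, whether or not $\sigma$ is the true sequence.

Introduce one variable for each step. Then $D$ and the graphs of $G,t_{j,\sigma},P_\sigma$ are defined by existential formulas in $O(L)$ variables. Their polynomials have degree at most 4 and integer coefficients of absolute value $O(1)$. For example, $v=\sqrt{|a|}$ means $v\ge0$ and $v^4=a^2$.

**Separated scales.** Define

$$\Omega_n(E)=\{\epsilon\in\mathbb R^n:\ 0<\epsilon_1\le2^{-E},\ \ 0<\epsilon_{i+1}\le\epsilon_i^E\ \ (1\le i<n)\}.$$

**Lemma A.1.** *For each $\nu$ there is a power of two $E\ge2$, with $\log E=\nu^{O(1)}$, that has the following property. If $Z\subseteq\mathbb R^n$ is defined by an existential formula of the above kind with at most $\nu$ variables in total, then $Z$ either contains $\Omega_n(E)$ or is disjoint from it.*

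*Proof.* We use effective quantifier elimination [24, Theorem 14.16]. It describes $Z$ by sign conditions on integer polynomials whose degrees and coefficient bit lengths are at most $B=2^{\nu^{O(1)}}$. Take $E>2\nu B$.

Let $\sum c_\alpha\epsilon^\alpha$ be a nonzero polynomial in this description. Choose its lexicographically least exponent $\alpha$, comparing the last coordinate first. For another exponent $\alpha'$, let $i$ be the last coordinate where they differ. On $\Omega_n(E)$,

$$\epsilon^{\alpha'-\alpha}\le\epsilon_i\prod_{j<i}\epsilon_j^{-B}\le2^{-E}.$$

The last inequality is immediate for $i=1$. For $i>1$, the middle term is at most $\epsilon_{i-1}^{E-\nu B}\le\epsilon_{i-1}$.

There are at most $(B+1)^\nu\le2^{\nu B}$ terms, each with coefficient at most $2^B$ in absolute value. Hence the term $c_\alpha\epsilon^\alpha$ outweighs all the others together. Every polynomial in the description therefore has constant sign on $\Omega_n(E)$. ∎

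Fix $E$ for a value $\nu=O(L^2)$ that is large enough for the formulas in the next two lemmas.

**Lemma A.2.** *No $d+1$ test values at one point $z$ form an element of $\Omega_{d+1}(E)$.*

*Proof.* Fix $d+1$ of the functions $|t_{j,\sigma}|$. They define a semialgebraic map $\mathbb R^d\to\mathbb R^{d+1}$, whose image has dimension at most $d$. The image cannot contain $\Omega_{d+1}(E)$, which has interior points. By Lemma A.1, the two sets are disjoint. ∎

Put $\beta_\sigma(z)=\max\{|t_{j,\sigma}(z)|:\sigma_j=0\}$. Call $\sigma$ an *$\epsilon$-run at $z$* if

$$\beta_\sigma(z)\le\epsilon^E,\qquad\sigma_jt_{j,\sigma}(z)\ge\epsilon\quad\text{whenever }\sigma_j\ne0.$$

**Lemma A.3.** *Let $z\in D$, $0<\epsilon\le2^{-E}$ and $\|z\|_\infty\le1/\epsilon$. If $\sigma$ is an $\epsilon$-run at $z$, then $\sigma_T=1$ and*

$$|G(z)-P_\sigma(z)/Q_\sigma(z)|\le\beta_\sigma(z)^{1/E}.$$

*Proof.* Fix $\sigma$. Let $Z$ be the set of positive pairs $(\epsilon,\beta)$ for which some $z\in D$ satisfies both of the following:

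- $\|z\|_\infty\le1/\epsilon$, $\beta_\sigma(z)\le\beta$, and $\sigma_jt_{j,\sigma}(z)\ge\epsilon$ whenever $\sigma_j\ne0$;
- $\sigma_T\ne1$, or $|G(z)Q_\sigma(z)-P_\sigma(z)|>\epsilon Q_\sigma(z)$.

For fixed $\epsilon$, we claim that $(\epsilon,\beta)\notin Z$ when $\beta$ is small. Otherwise, let $\beta\to0$. The corresponding points are bounded, so they have a cluster point $z^*$ in the closed set $D$. At $z^*$, the sequence $\sigma$ is the true one. Thus $\sigma_T=1$ and $GQ_\sigma=P_\sigma$ there. But continuity gives $|GQ_\sigma-P_\sigma|\ge\epsilon^2$ at $z^*$, a contradiction.

By Lemma A.1, $Z$ is disjoint from $\Omega_2(E)$. Hence an $\epsilon$-run as in the statement has $\sigma_T=1$ and error at most $\epsilon$. If $\beta_\sigma(z)=0$, the run is the true one and the error is zero. Otherwise $\sigma$ is also an $\epsilon'$-run for $\epsilon'=\beta_\sigma(z)^{1/E}\le\epsilon$, so the error is at most $\epsilon'$. ∎

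**One round.** Put

$$h_0=\frac{2^{-E}}{1+\|z\|^2},\qquad M=2E^2,\qquad K=EM^{d+1}.$$

The numbers $E,M,K$ are powers of two with $L^{O(1)}$ bits. Powers and roots of these orders therefore take $L^{O(1)}$ squarings or square roots.

**Lemma A.4.** *There is a straight-line program of size $L^{O(1)}$, with operations $+,-,\times,\div,\sqrt{|\cdot|}$, that on input $z\in D$ and $0<h\le h_0$ returns $(g^+,h^+)$ such that:*

*(a) every divisor is at least $h^K$;*

*(b) $|G(z)-g^+|\le h^+\le h$;*

*(c) if $h^+>0$, some test value at $z$ lies in $[(h^+)^E,h^M]$.*

*Proof.* For $0<\epsilon\le h$, run the division-free program with each $\operatorname{sgn}t$ replaced by

$$[2t/\epsilon-1]_0^1-[-2t/\epsilon-1]_0^1.$$

This equals $0$ for $|t|\le\epsilon/2$ and equals $\operatorname{sgn}t$ for $|t|\ge\epsilon$. Let $\hat t_j$ and $\hat\sigma_j$ be the arguments and results of these modified tests. Let $\hat P,\hat Q$ be the outputs. Compute

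$$\chi_j=\Big[\max\Big\{\frac{|\hat t_j|}{\epsilon}-1,\ 2-\frac{2|\hat t_j|}{\epsilon^E}\Big\}\Big]_0^1,\qquad w=\min_j\chi_j,$$

$$g=\frac{\hat P}{\max(\hat Q,\epsilon)},\qquad e=\Big|\max_j\,(1-\hat\sigma_j^2)|\hat t_j|\Big|^{1/E}.$$

Suppose $w>0$. Then each $|\hat t_j|$ is larger than $\epsilon$ or smaller than $\epsilon^E$. So $\hat\sigma\in\{-1,0,1\}^T$ is an $\epsilon$-run at $z$, and $e^E=\beta_{\hat\sigma}(z)$. Since $\epsilon\le h_0$, Lemma A.3 applies and gives

$$|G(z)-g|\le e\le\epsilon. \tag{A.1}$$

Suppose $w<1$, and take the first $j$ with $\chi_j<1$. All earlier results lie in $\{-1,0,1\}$. Thus $|\hat t_j|$ is a test value at $z$, and it lies in $(\epsilon^E/2,\,2\epsilon)$.

Carry out this computation for $\epsilon_i=h^{M^{i+1}}$, $i=0,\dots,d$, and call the results $w_i,g_i,e_i$. If every $w_i<1$, we get test values $a_i\in(\epsilon_i^E/2,\,2\epsilon_i)$. They satisfy $a_0\le h\le2^{-E}$ and

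$$a_{i+1}<2\epsilon_i^M\le\epsilon_i^{E^2+1}\le(\epsilon_i^E/2)^E<a_i^E.$$

This contradicts Lemma A.2. Hence $\sum_iw_i\ge1$, and we set

$$g^+=\frac{\sum_iw_ig_i}{\sum_iw_i},\qquad h^+=\frac{\sum_iw_ie_i}{\sum_iw_i}.$$

The divisors are $2$ (used in max and min), $\epsilon_i$, $\epsilon_i^E$, $\max(\hat Q,\epsilon_i)$ and $\sum_iw_i$. This proves (a). Averaging (A.1) proves (b). If $h^+>0$, then $\max\{e_i^E:w_i>0\}$ is a test value between $(h^+)^E$ and $\epsilon_0=h^M$. This proves (c). ∎

**Termination.** Start from $h_0$. While $h_n>0$, obtain $(g_{n+1},h_{n+1})$ from Lemma A.4 with $h=h_n$. If $h_n=0$, put $(g_{n+1},h_{n+1})=(g_n,0)$. Then $|G(z)-g_n|\le h_n$ for all $n\ge1$.

Suppose $h_{d+1}>0$. By (c), there are test values $a_n\in[h_{n+1}^E,h_n^M]$ for $n=0,\dots,d$. They satisfy $a_0\le2^{-E}$ and

$$0<a_{n+1}\le h_{n+1}^M\le(h_{n+1}^E)^E\le a_n^E.$$

This again contradicts Lemma A.2. Therefore $g_{d+1}=G(z)$ for every $z\in D$.

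**Removing the divisions.** It remains to implement each round by an expression, including the case $h_n=0$.

**Lemma A.5.** *Consider a straight-line program of size $L'$ with operations $+,-,\times,\div,\sqrt{|\cdot|}$, with $h$ among its inputs and with output $\rho$. Restrict to inputs for which either $h=0$, or $0<h\le1$ and every divisor is at least $h^K$. There are expressions of size $O(L'+\log K)$ that do the following.*

*(i) Return $\rho$ if $h>0$ and $|\rho|\le2h$, and return $0$ if $h=0$.*

*(ii) Return $\rho$ if $h>0$, given $1/h$ as an additional input.*

*Proof.* Store values as fractions $U/V$ as before, now using $U_1V_2/(V_1U_2)$ for a quotient. The numerators and denominators are expressions. When $h>0$, each divisor satisfies $U_2\ge h^KV_2$. By induction, all denominators after $j$ steps are at least $h^{K(2^j-1)}$. Thus $\rho=U/V$ with $V\ge h^{K'-1}$, where $K'=2^{L'}K$.

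(i) Put $v=2hV$ and $u=\min(\max(U,0),v)$. If $h>0$ and $|\rho|\le2h$, then

$$0\le u\le v,\qquad v\ge h^{K'},\qquad u/v=\max(\rho,0)/(2h).$$

By (2.1), an expression can perform the update

$$(u,v)\ \longmapsto\ \Big(\frac{(\sqrt u)^2}{\sqrt v},\ \sqrt v\Big),$$

which preserves $u/v$. After $\log_2K'$ updates we have $v\ge h$. Then (2.1) gives $2uh/v=\max(\rho,0)$. If $h=0$, then $u=v=0$ throughout and the result is $0$. Repeat with $-U$ in place of $U$, and subtract.

(ii) The number $v=Vh^{-K'}$ is at least 1. So (2.1) gives $1/v$, and $\rho=Uh^{-K'}\cdot(1/v)$. ∎

Both $h_0$ and $1/h_0$ are expressions of polynomial size, by (2.1) and repeated squaring. Part (ii) therefore implements the first round. In each later round with $h_n>0$,

$$|g_{n+1}-g_n|\le h_{n+1}+h_n\le2h_n,\qquad0\le h_{n+1}\le h_n.$$

Part (i) implements $g_{n+1}-g_n$ and $h_{n+1}$, and it returns the required zeros when $h_n=0$.

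The $d+1$ rounds form an expression of size $L^{O(1)}$. The construction uses only the given program and a fixed polynomial bound on $\log E$, so it takes polynomial time. ∎

## Appendix B: Proof of Theorem 3.1

**Real input in (T1).** We recall the construction of [21]. For $\omega=0$, take $\bar\omega=0$. Otherwise, scale so that $\|\omega\|_\infty=1$.

Use bisection to read polynomially many digits of $\omega$. Simultaneous approximation [25, Proposition 1.39] then gives an integer $k\ge1$ and a vector $v\in\mathbb Z^n$, both of polynomial length, with $\|k\omega-v\|_\infty<1/N$. The vector $\omega'=k\omega-v$ vanishes wherever $\omega_i\in\{0,\pm1\}$, so its support is smaller than that of $\omega$.

For integer $e$ with $\|e\|_1\le N$, the sign of $e^\top\omega$ is that of $e^\top v$ if the latter is nonzero. Otherwise it is that of $e^\top\omega'$. Recursively, take $\bar\omega=(N\|\bar\omega'\|_\infty+1)v+\bar\omega'$.

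**Elementary vectors.** An elementary vector is a nonzero $g\in\ker C$ of minimal support, scaled so that $\|g\|_\infty=1$. By Cramer's rule, it is a multiple of an integer vector whose entries are at most $\kappa$ in absolute value. Its nonzero entries are therefore at least $1/\kappa$ in absolute value.

If $u^*-\hat u\in\ker C$, there is a conformal decomposition [26]

$$u^*-\hat u=\sum_jt_jg^j,\qquad t_j>0, \tag{B.1}$$

into at most $\ell$ elementary vectors. Conformal means that each nonzero $g^j_i$ has the sign of $u_i^*-\hat u_i$.

For $0<t\le t_j$, the points $\hat u+tg^j$ and $u^*-tg^j$ lie coordinatewise between $\hat u$ and $u^*$. The second is strictly closer to $\hat u$ in $\|\cdot\|_1$ than $u^*$ is. Moreover,

$$\phi(\hat u+t_jg^j)-\phi(\hat u)\le\phi(u^*)-\phi(u^*-t_jg^j), \tag{B.2}$$

because the right side minus the left side equals $t_j\sum_iq_i(u_i^*-t_jg_i^j-\hat u_i)g_i^j\ge0$.

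Now consider one pass through Steps 1–4, assuming that $(Q_I)$ has a minimizer. The point $\hat u$ exists, since a convex quadratic that is bounded below on an affine space attains its minimum there.

**Lemma B.1.** *(i) Some minimizer $u^*$ of $(Q_I)$ satisfies $\|u^*-\hat u\|_\infty\le R\Delta$.*

*(ii) Every minimizer $u^*$ satisfies $\|u_I^*\|_1\ge\Delta/(3\ell\kappa)$.*

*Proof.* (i) Choose a minimizer $u^*$ closest to $\hat u$ in $\|\cdot\|_1$, and use (B.1). The feasible point $u^*-t_jg^j$ is closer, so it is not optimal. By (B.2), $\phi(\hat u+t_jg^j)<\phi(\hat u)$.

If $g_i^j<0$ for some $i\in I$, then $\hat u_i+t_jg_i^j\ge0$ gives $t_j\le\kappa\Delta$.

Otherwise the whole ray from $\hat u$ along $g^j$ is feasible. As $\phi$ is bounded below on it, some $q_i$ on the support of $g^j$ is positive. Let $q_k$ be the largest one. Then $g^j$ is feasible for the program defining $v_k$, and

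$$0>\phi(\hat u+t_jg^j)-\phi(\hat u)\ge-t_jv_k+\frac{t_j^2q_k}{2\kappa^2}.$$

Thus $t_j\le2\kappa^2\Delta$ in both cases. Summing over $j$ proves (i).

(ii) Replace $u^*$ by a minimizer with the same subvector $u_I^*$ that is closest to $\hat u$ in $\|\cdot\|_1$. If $g^j_I=0$ for some $j$ in (B.1), the same argument gives $\phi(\hat u+t_jg^j)<\phi(\hat u)$. This contradicts Step 1. Hence $\|g_I^j\|_1\ge1/\kappa$ for all $j$.

Step 1 also ensures $\|\hat u_I\|_1\le\|u_I^*\|_1$. By conformality,

$$\|u^*-\hat u\|_\infty\le\sum_jt_j\le\kappa\|u_I^*-\hat u_I\|_1\le2\kappa\|u_I^*\|_1.$$

Any $g$ that is feasible for the program defining $v_k$ is a feasible direction at $u^*$. So $\nabla\phi(u^*)^\top g\ge0$, and

$$-\gamma^\top g\le\sum_iq_i(u_i^*-\hat u_i)g_i\le\ell q_k\|u^*-\hat u\|_\infty.$$

It follows that $\Delta\le(1+2\ell\kappa)\|u_I^*\|_1\le3\ell\kappa\|u_I^*\|_1$. ∎

If $\Delta=0$, part (i) shows that $\hat u$ is optimal. If $\Delta>0$, part (ii) shows that $I\ne\emptyset$.

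**Lemma B.2.** *If $\Delta>0$, the index deleted in Step 4 is a positive coordinate of some minimizer of $(Q_I)$.*

*Proof.* Substituting $u=\hat u+\Delta h$ and adding a box gives

$$\min\ \psi(h)=\gamma^\top h+\tfrac12\sum_i\Delta q_ih_i^2\quad s.t.\quad Ch=0,\quad l\le h\le R\mathbf 1. \tag{B.3}$$

By Lemma B.1(i), every solution of (B.3) gives a minimizer of $(Q_I)$. The problem in Step 3 is convex, since (T1) preserves $\bar q\ge0$. Its feasible set is compact, contains $0$, and lies in that of (B.3).

Let $h^*$ be a solution of (B.3) closest to $\bar h$ in $\|\cdot\|_1$. Decompose $h^*-\bar h=\sum_jt_jg^j$ as in (B.1). We claim that $t_j\le\kappa\eta$ for all $j$.

Suppose $t_j>\kappa\eta$, and put $g=g^j$. On the support of $g$ we have $|h_i^*-\bar h_i|>\eta$. There, choose $\pi_i\in\eta\mathbb Z$ strictly between $\bar h_i$ and $h_i^*$. Put $\pi_i=0$ elsewhere.

For small $t>0$, the point $h^*-tg$ is feasible for (B.3) and closer to $\bar h$. Thus $\psi(h^*-tg)>\psi(h^*)$. By convexity and separability,

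$$\nabla\psi(\pi)^\top g\le\nabla\psi(h^*-tg)^\top g<0.$$

Up to a positive factor, $\nabla\psi(\pi)^\top g$ is a linear form in $(\gamma,\Delta q)$ whose integer coefficient vector has 1-norm at most $2\ell\kappa R/\eta=N$. So (T1) preserves its sign, and

$$\nabla\bar\psi(\bar h)^\top g\le\nabla\bar\psi(\pi)^\top g<0.$$

On the other hand, $g$ is a feasible direction at $\bar h$ in Step 3. If $g_i>0$, then $\bar h_i<\pi_i<R$. If $g_i<0$, then $\bar h_i>\pi_i\ge\bar l_i$, because $\pi_i$ is a grid point above $l_i$. This contradicts the optimality of $\bar h$ and proves the claim.

The minimizer $u^*=\hat u+\Delta h^*$ is therefore within $\Delta\ell\kappa\eta=\Delta/(9\ell^2\kappa)$ of $\hat u+\Delta\bar h$ in each coordinate. By Lemma B.1(ii), $\max_{i\in I}u_i^*\ge\Delta/(3\ell^2\kappa)$. The deleted index $i$ thus satisfies

$$u_i^*\ge\frac{\Delta}{3\ell^2\kappa}-\frac{2\Delta}{9\ell^2\kappa}>0.\qquad∎$$

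**Correctness.** A convex quadratic program has a minimizer exactly when it is feasible and has no recession direction along which its objective is linear and strictly decreasing. For $(Q_I)$, such a direction is a vector $g$ with $Cg=0$, $g_I\ge0$, $q_ig_i=0$ for all $i$, and $a^\top g<0$. Both conditions are checked by (T2).

Suppose a minimizer exists. By Lemma B.2, Step 4 drops a constraint that is inactive at some minimizer. By convexity, the optimal value is unchanged and all previous minimizers remain optimal. After at most $\ell+1$ passes, we reach $\Delta=0$, so $\hat u$ minimizes the current problem.

All minimizers of that problem agree on the coordinates with $q_i>0$, and they include the minimizers of $(Q_{I_0})$. Hence Step 5 returns a minimizer of $(Q_{I_0})$.

**Complexity.** Each pass consists of at most $\ell+1$ calls to (T2), one linear system, one call to (T1), the rounding of $l\in[-R,0]^\ell$ by bisection, and one call to (T3). The data of that last call have $\langle C\rangle^{O(1)}$ bits. The total operation count is therefore $\langle C\rangle^{O(1)}$.

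For rational input, each of these routines keeps bit lengths polynomial. Only the index set $I$ is carried from one pass to the next, so the lengths do not accumulate. ∎
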